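\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}
\renewcommand{\vec}{\mathbf}
\newcommand{\p}{\vec p}
\newcommand{\q}{\vec q}
\newcommand{\y}{\vec y}
\newcommand{\x}{\vec x}
\newcommand{\z}{\vec z}
\newcommand{\vv}{\vec v}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\calR}{\mathcal R}
\newcommand{\calC}{\mathcal C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Escaping Filter Bubbles:\\ Availability Implies Recourse in Closed-Loop Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A recommender system decides which items a user gets to rate, so it controls the means by which the user could change it. We ask whether this loop can shut a user out of content forever. For top-$N$ matrix factorization with least-squares user updates, repeatable items, and generic item factors that surround the origin, we prove that it cannot. After any history of $H$ ratings, a user who only gives thumbs up or down to recommended items can reach every available item in $O(H+1)$ rounds, and this dependence on $H$ is optimal. The system need not explore, and no past rating is edited. For ratings in an interval, we give a feedback strategy with an explicit polynomial bound. We also show how the guarantee is lost. Gradient updates, or an arbitrarily small fixed bias against one item, create permanent filter bubbles on open sets of catalogs.
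\end{abstract}

\section{Introduction}

Someone who is unhappy with their recommendations usually has one remedy, which is to react differently to what they are shown. But what they are shown is chosen by the model they are trying to change. If a region of the catalog never appears, it cannot be rated, and the model may never have a reason to show it.

Dean, Rich, and Recht~\cite{drr} proposed studying this concern through reachability. They distinguished the \emph{availability} of an item, meaning that some user could be recommended it, from the \emph{recourse} of a particular user. For top-$1$ matrix factorization they showed that the available items are the vertices of the convex hull of the item factors. They also showed that availability implies recourse if the user can assign arbitrary real ratings to $d$ items with independent factors, where $d$ is the latent dimension. Their analysis covers one round, and they left repeated interaction as a direction toward understanding filter bubbles.

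A user of a feed has far less control than this. Ratings are bounded and often binary, they are given one at a time, and each of them changes which item is offered next. Imitating a person who loves the desired item need not work, because a greedy recommender can settle on another item whose rating it predicts correctly. It is therefore natural to expect that some histories are traps. We show that, in the basic least-squares model, none are.

\paragraph{Contributions}
In Section~\ref{sec:main} we prove that availability implies recourse in closed loop, for every history and every slate size. The main result needs only two rating values, and its escape time is linear in the length of the history. Unlimited-horizon reachability in this discontinuous system thus reduces to a static property of the item factors. In Section~\ref{sec:bubbles} we show that small and common changes to the model destroy this property. All proofs are in Appendix~\ref{sec:app}.

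\subsection{Related Work}

The closest work is~\cite{drr}, which builds on recourse in classification~\cite{ustun}. Curmei, Dean, and Recht~\cite{cdr} treat one round of stochastic recommendation, and Guo et al.~\cite{guo} study which sets of items can be recommended together. Sharma et al.~\cite{sharma} define future-$k$ reachability, in which the user rates whatever is recommended for $k$ rounds, and compute it numerically. Ours is a deterministic version of their notion with an unrestricted horizon. Zhou et al.~\cite{zhou} measure multi-round steerability empirically, and Trapeznikov and Utushkin~\cite{tu} plan over least-squares updates from the platform's side. See~\cite{ddf} for the wider control perspective. We know of no earlier characterization of what a user can reach under the closed-loop dynamics studied here.

Steering a learner through its rewards is also studied as an attack. Wang, Xu, and Wang~\cite{wxw} characterize when no-regret linear bandit algorithms can be cheaply driven to a target arm. There the learner's own exploration finds the target. Our recommender is greedy, and greedy learners can fail permanently under honest feedback~\cite{sxz}, so the user must create the exploration.

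Our proofs borrow several classical ideas. These are the log-determinant potential for least squares~\cite{lw}, the greedy orthogonalization of matching pursuit~\cite{omp}, and fluid limits~\cite{dai}. The facet that appears in Lemma~\ref{lem:facet} is a one-sided analogue of the one in Elfving's theorem on optimal design~\cite{elfving}, and the dynamics that find it resemble Wynn's algorithm~\cite{wynn}.

\section{Problem Setting}

There are $m$ items with fixed factors $\q_1,\dots,\q_m\in\R^d$, where $d\ge2$. We scale them so that $\|\q_i\|\le1$. Time $t$ counts the user's ratings. After ratings $r_0,\dots,r_{t-1}$ of items $i_0,\dots,i_{t-1}$, the user factor is the ridge regression estimate
\begin{equation}\label{eq:model}
\p_t=V_t^{-1}\y_t,\qquad V_t=\lambda I+\sum_{\tau<t}\q_{i_\tau}\q_{i_\tau}^\top,\qquad \y_t=\lambda\bar\p+\sum_{\tau<t}r_\tau\q_{i_\tau}.
\end{equation}
Here $\lambda>0$, and $\bar\p$ is a prior mean. The update in~\cite{drr} has $\bar\p=0$.

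The first $H$ items and ratings form the \emph{history}. They are arbitrary and cannot be changed. In each round $t\ge H$ the system shows, in order, the $N$ items with the highest scores $\q_i^\top\p_t$, breaking ties by index. The user picks one of them and rates it. Items may be recommended again, as with the artists and news categories in~\cite{cdr}. Section~\ref{sec:audit} considers systems that exclude seen items.

Ratings are centered. They lie in a set $\calR\subseteq[-b,b]$ containing two integers $r_-<0<r_+$, which we call thumbs down and thumbs up. After rescaling, this covers binary feedback, an interval around zero, and a star scale from which a rational mean has been subtracted.

\begin{definition}
Item $j$ is \emph{available} if some $\p\in\R^d$ gives it a strictly higher score than all but at most $N-1$ other items. It is \emph{reachable in $T$ rounds} from a history if the user can cause it to be shown after at most $T$ further ratings.
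\end{definition}

\subsection{Assumptions on the Catalog}

Write $\max^{(N)}$ for the $N$th largest value. The catalog \emph{surrounds the origin} if
\[\rho:=\min_{\|\p\|=1}\ {\max_i}^{(N)}\ \q_i^\top\p>0 .\]
This says that every nonzero taste has $N$ items that are predicted to be better than neutral.

A \emph{wall} is the linear span of the factors of $d-1$ items. The catalog is \emph{generic} if
\begin{itemize}
\item[(G1)] the factors of any $d$ items are linearly independent;
\item[(G2)] no affine hyperplane contains the factors of $d+1$ items;
\item[(G3)] no wall contains a nontrivial integer combination of the other $m-d+1$ factors.
\end{itemize}
Together these exclude the zero sets of countably many nonzero polynomials, so almost every catalog is generic. Under (G1), let $\sigma\in(0,1]$ be the smallest singular value of any matrix formed by the factors of $d$ items.

\section{Availability Implies Recourse}\label{sec:main}

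\subsection{Continuous Ratings}

We begin with ratings in an interval. In this case the user can point their factor in any direction.

\begin{result}\label{res:interval}
Let $\calR=[-1,1]$ and $\bar\p=0$, and suppose the catalog surrounds the origin and satisfies (G1). Fix a unit vector $\vec u$ and $\gamma\in(0,1]$. From any history of length $H$, the user can achieve $\|\p_t-\varepsilon\vec u\|\le\gamma\varepsilon$ for some $\varepsilon>0$ within
\[\frac{C_0\,d\,(H+\lambda+d\kappa^2)}{\gamma\rho^3\sigma^3}\ \text{ rounds},\qquad \kappa=\log\frac{2d(1+1/\lambda)}{\gamma\rho\sigma},\]
where $C_0$ is an absolute constant. In particular, every available item is reachable.
\end{result}

The strategy first shrinks $\y_t$ almost to zero and then dislikes one item. From then on, the user repeatedly gives the top item exactly its predicted rating. This leaves $\p_t$ unchanged but makes the regression very confident about that item. One further rating moves the item's score close to the desired value, where the accumulated confidence holds it. The earlier dislike ensures that a new item then comes to the top. After $d$ repetitions the user has set $d$ independent scores.

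\subsection{Thumbs Up and Thumbs Down}

That strategy depends on very small and very precise ratings. Our main result removes this dependence.

\begin{result}\label{res:binary}
Suppose the catalog is generic and surrounds the origin. There is a constant $C$, depending only on the catalog, $N$, $\lambda$, $\bar\p$, and $\calR$, such that every available item is reachable in $C(H+1)$ rounds from every history of length $H$, using only the ratings $r_-$ and $r_+$.

Conversely, there is $c>0$ such that for every item there are arbitrarily long histories from which reaching it takes at least $cH$ rounds.
\end{result}

A history can therefore delay a user in proportion to its length, but it cannot exclude anything.

The proof follows $\y_t$ in place of $\p_t$. Take $N=1$, and suppose the user balances likes and dislikes of each item, so that $\y_t$ barely moves. The factor $\p_t$ still moves, because $V_t$ grows. We show that the system is driven to recommend every vertex of the facet of $\conv\{\q_i\}$ that is hit by the ray through $\y_t$. Indifference thus gives the user $d$ independent controls, with which they can move $\y_t$ toward a neighboring facet. They continue from facet to facet until the target is a vertex.

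The difficulty lies at the boundary between facets, where one control disappears and the user needs a single rating to carry $\y_t$ across. Landing on the boundary, or very near it, can stall the walk. An initial period of disliking everything prevents this. It brings $\y_t$ into a bounded set, and then to a point from which no walk of the required length comes too close to a wall.

\subsection{Consequences for Audits}\label{sec:audit}

Under the assumptions of Result~\ref{res:binary}, an unavailable item can be shown only when $\p_t=0$ and all scores tie (Proposition~\ref{prop:converse}). Apart from that case, the reachable items are exactly the available ones, for every user. For $N=1$, one linear program per item decides reachability over an unlimited horizon. For larger $N$, every item that passes the aligned-reachability test of~\cite{drr} at that $N$ is certified as reachable by all users.

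The user does not have to know the model.

\begin{result}\label{res:blind}
Given $N$, $r_-$, and $r_+$, there is one randomized strategy, using only the ranked slates and the user's own past ratings, with the following property. For every model as in Result~\ref{res:binary} and every history, every available item is almost surely shown infinitely often.
\end{result}

If seen items are excluded, a finite catalog is eventually exhausted, so the question is whether a user can escape while similar content remains plentiful. Let $N=1$, let $\calR$ be finite, and fix $H$. Replace each item by a cluster of more than $H+C(H+1)$ nearby items, each shown at most once. If the clusters are tight enough, the user reaches the cluster of any available item in $C(H+1)$ rounds, however large the clusters are. Indeed, there are finitely many sequences of clusters and ratings of this length, so a small perturbation preserves every strict comparison between scores. It affects only ties, and the proof of Result~\ref{res:binary} allows ties to be broken adversarially.

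\section{Permanent Filter Bubbles}\label{sec:bubbles}

Deployed models often add a fixed bias to each item's score, or replace the least-squares solve by a gradient step. Either change can make an available item unreachable.

\begin{result}\label{res:bubbles}
Let $d=2$, $N=1$, and $\bar\p=0$. In each of the following settings there is a nonempty open set of catalogs in which some user can never reach some available item.
\begin{enumerate}
\item[(a)] The catalog surrounds the origin, and one item has a fixed bias $-\beta$, for any $\beta>0$.
\item[(b)] The catalog surrounds the origin, and the update is $\p_{t+1}=\vartheta_t\p_t+\alpha_t\q_{i_t}$, even if the user chooses $\vartheta_t>0$ and $\alpha_t\in\R$ freely.
\item[(c)] The update is~\eqref{eq:model}, but the catalog does not surround the origin.
\end{enumerate}
\end{result}

Part (a) is a discontinuity. At $\beta=0$, for almost every catalog in the family, every user can reach the item. At any small $\beta>0$, some users are recommended it while others can never see it again. Part (b) covers gradient descent with any step sizes and any weight decay that keeps $\vartheta_t$ positive.

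The problem in (a) has a simple repair. Append the bias to each item factor as coordinate $d+1$, and fit its coefficient for each user with prior mean $\bar\p=(0,\dots,0,1)$. An item that was available with fixed biases remains available. If the extended catalog is generic and surrounds the origin, Result~\ref{res:binary} makes that item reachable from every history. An extra coordinate is also used in~\cite{cdr}, for the different purpose of making all items available.

\section{Discussion}

In least-squares matrix factorization, the fact that the system chooses what gets rated need not limit what a user can eventually see. The escape relies on two features of the model. Rankings depend only on the direction of the user factor, and repeated ratings change how later ratings are weighted. Fixed biases remove the first feature and gradient updates remove the second.

These are statements about what is possible, and they do not predict that people will find such strategies. The constant in Result~\ref{res:binary} comes from a compactness argument and may be enormous. Condition (G3) is an idealization that rational factors do not satisfy. Result~\ref{res:interval} has neither drawback, but $\sigma$ can be very small in a large catalog. We leave open the best dependence of the escape time on the catalog, a characterization of reachability with fixed biases, and the effect of retraining the item factors.

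\appendix
\section{Full Results}\label{sec:app}

We first collect some identities. Let $\phi_t=\y_t^\top V_t^{-1}\y_t$. Suppose that in round $t$ an item with factor $\q$ receives rating $r$, and put $s=s_t=\q^\top\p_t$ and $w=w_t=\q^\top V_t^{-1}\q$. The Sherman--Morrison formula gives
\begin{align}
\p_{t+1}&=\p_t+\frac{r-s}{1+w}V_t^{-1}\q,\qquad V_{t+1}^{-1}\q=\frac{V_t^{-1}\q}{1+w},\label{eq:step}\\
\phi_{t+1}-\phi_t&=\frac{r^2w+2rs-s^2}{1+w}=r^2-\frac{(r-s)^2}{1+w}.\label{eq:phi}
\end{align}
In particular, $\phi_H\le\lambda\|\bar\p\|^2+b^2H$. Since $\det V_{t+1}=(1+w_t)\det V_t$ and $\|V_t\|\le\lambda+t$,
\begin{equation}\label{eq:basic}
\sum_{\tau<t}\log(1+w_\tau)\le d\log\frac{\lambda+t}{\lambda},\qquad \|\y_t\|^2\le(\lambda+t)\phi_t,\qquad \phi_t\le(\lambda+t)\|\p_t\|^2 .
\end{equation}
Under (G1), the factors of any set of at most $d$ items satisfy $\|\sum\xi_i\q_i\|\ge\sigma\|\xi\|$. They also have \emph{dual vectors} $\z_i$ with $\|\z_i\|\le1/\sigma$, $\z_i^\top\q_i=1$, and $\z_i^\top\q_k=0$ for the other items $k$ of the set.

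\subsection{Continuous ratings}

\begin{proof}[Proof of Result~\ref{res:interval}]
The user always rates the top item, so $s_t\ge\rho\|\p_t\|$. For a large absolute constant $C_1$, set
\[T=\Big\lceil \frac{C_1(H+\lambda+d\kappa^2)}{\rho^2}\Big\rceil,\quad U=2T,\quad n=\Big\lceil\frac{32U}{\gamma\rho\sigma^3}\Big\rceil,\quad c=\min\Big\{1,\frac{\lambda}{4n}\Big\},\quad \varepsilon=\frac{c\rho\sigma}{16U}.\]
Then $\lambda+t\le U$ for $t\le H+T+1$. The strategy takes $T+1+dn$ rounds, which is within the stated bound.

\emph{Step 1: shrinking $\y$.} For $T$ rounds, give the rating $-\min\{1,s/w\}$. By~\eqref{eq:basic}, $s^2\ge\rho^2\phi/U$. By~\eqref{eq:phi}, $\phi$ falls by at least $s$ when $s>w$, and by $s^2/w$ when $s\le w$.

A round of the first kind lowers $\sqrt\phi$ by at least $\rho/(2\sqrt U)$. As $\phi_H\le H$, there are at most $2\sqrt{UH}/\rho\le T/2$ such rounds. Let $\Theta=d\log(U/\lambda)$, which is at most $T/4$ for large $C_1$. By~\eqref{eq:basic}, at most $T/4$ rounds have $\log(1+w)>4\Theta/T$, and the others have $w\le8\Theta/T$. So at least $T/4$ rounds multiply $\phi$ by at most $\exp(-\rho^2/(16\Theta))$, and at the end
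\[\|\y\|^2\le UH\exp\Big(-\frac{\rho^2T}{64\,\Theta}\Big)\le\Big(\frac{c\rho\sigma}{16}\Big)^2 .\]
For the last inequality, note that $\Theta/d$, $\log(U(H+1))$, and $\log(16/(c\rho\sigma))$ are all $O(\log T+\kappa)$. Meanwhile $\rho^2T/(d(\log T+\kappa)^2)$ exceeds any absolute constant once $C_1$ is large.

\emph{Step 2: one dislike.} Give the top item the rating $-c$. Call its factor $\q_{(0)}$, and call the resulting matrix $V_*$, so that $\|V_*\|\le U$. Now
\[\vec g:=\y-\varepsilon V_*\vec u=-c\,\q_{(0)}+\vec e,\qquad \|\vec e\|\le c\rho\sigma/8 .\]

\emph{Step 3: setting $d$ scores.} Run $d$ blocks of $n$ rounds. Let $\q_{(k)}$ be the factor of the top item at the start of block $k$. Give that item its current score as a rating $n-1$ times. By~\eqref{eq:step}, $\p$ does not change and the item stays on top. Choose its $n$th rating so that the $n$ ratings sum to $n\varepsilon\,\q_{(k)}^\top\vec u$. A complete block leaves $\y-\varepsilon V\vec u$ unchanged. After $k$ blocks, the vector $\x=\p-\varepsilon\vec u$ therefore satisfies
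\begin{equation}\label{eq:pin}
\Big(V_*+n\sum_{l=1}^k\q_{(l)}\q_{(l)}^\top\Big)\x=\vec g .
\end{equation}
Hence $\|\p\|\le2c/\lambda+\varepsilon\le3c/\lambda$. Every rating used has size at most $4nc/\lambda\le1$, so it is allowed.

We claim that the items $(0),\dots,(d)$ are distinct. Suppose that $(0),\dots,(k)$ are distinct for some $k<d$, and let $\z_0,\dots,\z_k$ be their dual vectors. Multiplying~\eqref{eq:pin} by $\z_0$ gives $|\z_0^\top V_*\x|\ge c/2$. Thus
\[\|\x\|\ge\frac{c\sigma}{2U}=\frac{8\varepsilon}{\rho},\]
and the top score is at least $\rho\|\x\|-\varepsilon\ge\frac78\rho\|\x\|$. Since $\vec g^\top\x\ge0$, we have $\q_{(0)}^\top\x\le\vec e^\top\x/c\le\rho\|\x\|/8$. For $1\le l\le k$, multiplying~\eqref{eq:pin} by $\z_l$ gives
\[\q_{(l)}^\top\x=\frac{\z_l^\top(\vec e-V_*\x)}{n}\le\frac{2U\|\x\|}{n\sigma}\le\frac{\rho\|\x\|}{2}.\]
Adding $\varepsilon$, each of the items $(0),\dots,(k)$ has score at most $\frac58\rho\|\x\|$. The next top item is new, which proves the claim.

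After $d$ blocks the matrix in~\eqref{eq:pin} is at least $n\sigma^2I$. So $\|\x\|\le2c/(n\sigma^2)\le\gamma\varepsilon$.
\end{proof}

\subsection{What an indifferent user is shown}

From here through Section~\ref{sec:walk}, the catalog is generic and surrounds the origin. Constants may depend on the model but not on the history.

Fix an available item $j$. After removing a set $S$ of at most $N-1$ other items, $j$ is the unique best item for some $\p$. Let $\mathcal I$ be the set of remaining items, and put
\[K=\conv\{\q_i:i\in\mathcal I\},\qquad h(\p)=\max_{i\in\mathcal I}\q_i^\top\p\ \ge\ \rho\|\p\| .\]
Then $\q_j$ is a vertex of $K$, and the origin is interior to $K$. The user always rates the highest-ranked item of the slate that lies in $\mathcal I$. We say that this item is \emph{served}. Its score is $h(\p_t)$, and we use nothing else about how it is selected.

Walls now refer to $(d-1)$-subsets of $\mathcal I$, and $J$ is their number. A \emph{chamber} is a connected component of the complement of the walls, so it is an open convex cone. By (G2), each facet of $K$ is a simplex containing exactly $d$ of the factors indexed by $\mathcal I$. The cones over the facets cover $\R^d$, and their boundaries lie in walls. Each chamber therefore lies in the interior of the cone over one facet, which we call \emph{its facet}. All starting times $t_0$ below are at least $\max\{H,\lambda,1\}$.

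\begin{lemma}\label{lem:wall}
Let $L$ be a wall and $\theta\in(0,1]$. Suppose $\dist(\y_t,L)\ge\theta\|\y_t\|>0$ for $t_0\le t<t_1$. Then at least $\frac{\rho\sigma\theta}{5d}\,t_1-t_0$ of these rounds serve an item whose factor is outside $L$.
\end{lemma}

\begin{proof}
Let $A$ be the set of items spanning $L$, let $\nu$ be a unit normal, and let $n_{\rm out}$ be the number of rounds in question. Consider a round $t$ that serves $i\in A$, and let $n_k$ count the rounds in $[t_0,t)$ that serve $k$. Then
\[V_t=E+\sum_{k\in A}n_k\q_k\q_k^\top,\qquad \|E\|\le2t_0+n_{\rm out}.\]
Let $\z_i$ be the dual vector of $i$ in $A$, and put $\z=\z_i-(\z_i^\top\y_t/\nu^\top\y_t)\,\nu$. Then $\z^\top\y_t=0$ and $\|\z\|\le2/(\sigma\theta)$. Hence
\[0=\z^\top V_t\p_t=n_i\,h(\p_t)+\z^\top E\p_t\ge\Big(n_i\rho-\frac{2\|E\|}{\sigma\theta}\Big)\|\p_t\| .\]
As $\p_t\ne0$, we get $n_i\le4(t_0+n_{\rm out})/(\rho\sigma\theta)$. Apply this to the last round serving each $i\in A$ and sum. The result is $t_1\le5d(t_0+n_{\rm out})/(\rho\sigma\theta)$.
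\end{proof}

\begin{lemma}\label{lem:facet}
Let $X$ be a compact subset of a chamber with facet $F$. There are $\eta>0$ and an integer $\Gamma\ge2$ with the following property. If $\vv\in X$, $R>0$, and $\|\y_t-R\vv\|\le\eta R$ for $t_0\le t<\Gamma t_0$, then every vertex of $F$ is served in those rounds.
\end{lemma}

\begin{proof}
Suppose not. For each integer $k\ge2$, take a counterexample with $\eta=1/k$ and $\Gamma=k^2$. Along a subsequence, the points of $X$ converge to some $\vv\in X$, and the same vertex $f$ of $F$ is missed.

\emph{The limit.} In the $k$th example put $T=kt_0$. For $0\le\tau<k$, let $\mu_i^k(\tau)$ be $1/T$ times the number of rounds in $[t_0,\tau T)$ that serve $i$. These functions are nondecreasing, and $1$-Lipschitz up to an error $1/T$. Along a further subsequence they converge locally uniformly to nondecreasing Lipschitz functions $\mu_i$ on $[0,\infty)$, with $\sum_i\mu_i(\tau)=\tau$ and $\mu_f=0$. Then
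\[V_{\lfloor\tau T\rfloor}/T\to M(\tau):=\sum_i\mu_i(\tau)\,\q_i\q_i^\top\preceq\tau I .\]
Since $\vv$ lies on no wall, Lemma~\ref{lem:wall} applies to all walls with a common $\theta$ when $k$ is large. So for $\tau>0$, no wall contains all factors with $\mu_i(\tau)>0$, and $M(\tau)$ is invertible. It follows that
\[(T/R)\,\p_{\lfloor\tau T\rfloor}\to P(\tau):=M(\tau)^{-1}\vv\]
locally uniformly on $(0,\infty)$. The function $P$ is nonzero and locally Lipschitz.

If $\q_i^\top P(\tau)<h(P(\tau))$, then for large $k$ item $i$ is not served at rescaled times near $\tau$, so $\mu_i$ is constant near $\tau$. Thus for almost every $\tau$, the derivatives $\mu_i'$ form a probability vector supported on maximizers of $\q_i^\top P$ other than $f$. Put $\bar\q=\sum_i\mu_i'\q_i$.

\emph{A monotone quantity.} Let $s=h(P)$, $\phi=\vv^\top P$, and $g=\phi/s$. These are positive and locally Lipschitz, and $g\le\|\vv\|/\rho$. Almost everywhere,
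\[P'=-M^{-1}M'P=-sM^{-1}\bar\q,\qquad \phi'=-s^2,\qquad s'=\bar\q^\top P'=-s\,\bar\q^\top M^{-1}\bar\q .\]
The second identity uses $\vv^\top M^{-1}\bar\q=P^\top\bar\q=s$. For the third, if $i$ is a maximizer at $\tau$, then the nonnegative function $s-\q_i^\top P$ vanishes at $\tau$, and so its derivative does too. Combining these,
\begin{equation}\label{eq:lyap}
(\log g)'=\bar\q^\top M^{-1}\bar\q-\frac{s^2}{\phi}=\Big(\bar\q-\frac{\vv}{g}\Big)^{\!\top}M^{-1}\Big(\bar\q-\frac{\vv}{g}\Big)\ge\frac{\dist(\bar\q,\R_+\vv)^2}{\tau}.
\end{equation}

For each proper face of $K$, take the convex hull of its factors other than $\q_f$. The union of these hulls is a compact subset of $\partial K$ that contains $\bar\q$. The ray $\R_+\vv$ meets $\partial K$ only in the relative interior of the simplex $F$, so it misses this union. The distance in~\eqref{eq:lyap} is therefore bounded below by a positive constant. Integrating gives $g\to\infty$, a contradiction.
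\end{proof}

\subsection{Erasing the history}

In this subsection the user gives the rating $r_-=-a$ in every round from $H$ on. Note that $a$ is a positive integer.

\begin{lemma}\label{lem:erase}
There is an integer $B\ge\max\{\lambda,1\}$ such that $\|\y_t\|\le B$ for all $t\ge B(H+1)$.
\end{lemma}

\begin{proof}
Let $t\ge\max\{H,\lambda,1\}$. Since $s_t\ge0$, equation~\eqref{eq:phi} gives
\begin{equation}\label{eq:down}
\phi_{t+1}-\phi_t\le\frac{a^2w_t-2as_t}{1+w_t}\le a^2\log(1+w_t),
\end{equation}
and the same holds in every round from $H$ on. By~\eqref{eq:basic}, $\phi_t=O(H+1+\log t)$ and $\|\y_t\|^2=O(t(H+1+\log t))$.

Let $n_i$ count the rounds in $[H,t)$ that serve $i$. Then $a\sum n_i\q_i=\y_H-\y_t$, and $\|\y_H\|=O(H+1)$. Choose $T_1$ to be a large constant multiple of $H+1$. For all $t\ge T_1$ we then have
\[\sum_i n_i\ge\frac t2,\qquad \Big\|\sum_i n_i\q_i\Big\|\le\frac{\sigma t}{4m}.\]
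The $d-1$ largest counts contribute a vector of norm at least $\sigma t/(2m)$ to this sum. So the other counts total at least $\sigma t/(4m)$, and the $d$th largest is at least $\sigma t/(4m^2)$. Hence $V_t\succeq\frac{\sigma^3t}{4m^2}I$ and $w_t=O(1/t)$.

Also $s_t\ge\rho\sqrt{\phi_t/(2t)}$ and $w_t\le1/\lambda$. So~\eqref{eq:down} gives constants $\alpha,\alpha'>0$ with
\[\phi_{t+1}\le\phi_t-\alpha\sqrt{\phi_t/t}+\alpha'/t\qquad(t\ge T_1).\]
If $\sqrt{t\phi_t}\ge2\alpha'/\alpha$, this implies $\sqrt{\phi_{t+1}}\le\sqrt{\phi_t}-\alpha/(4\sqrt t)$. Otherwise it implies $\sqrt{\phi_{t+1}}\le B_1/\sqrt{t+1}$ for a constant $B_1$. Put $e_t=\sqrt{\phi_t}-B_1/\sqrt t$, and enlarge $T_1$ so that $T_1\ge4B_1/\alpha$. In both cases
\[e_{t+1}\le\max\{e_t-\alpha/(8\sqrt t),\,0\}.\]
As $e_{T_1}\le\sqrt{\phi_{T_1}}=O(\sqrt{T_1})$, we have $e_t\le0$ for all $t$ beyond a constant multiple of $T_1$. For those $t$, $\|\y_t\|^2\le2t\phi_t\le2B_1^2$.
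\end{proof}

Call $\y$ \emph{$(D,\delta)$-safe} if $\y+\sum_{i\in\mathcal I}k_i\q_i$ is at distance at least $\delta$ from every wall, for every $k\in\Z^{\mathcal I}$ with $\|k\|_\infty\le D$.

\begin{lemma}\label{lem:safe}
For every $D$ there are $\delta>0$ and $W$, independent of the history, such that $\y_t$ is $(D,\delta)$-safe for some $t$ with $B(H+1)\le t\le B(H+1)+W$.
\end{lemma}

\begin{proof}
Take an integer $G>m(2B+2mD)/\sigma$, and let $W=JG$. Consider all walls $L$, with spanning set $A$, and all nonzero integer vectors $k$ on $\mathcal I\setminus A$ with $\|k\|_\infty\le2D+aW$. Let $2\delta$ be the least value of $\dist(\sum k_i\q_i,L)$. It is positive by (G3).

Suppose that none of the $J+1$ times $B(H+1)+lG$, for $0\le l\le J$, is safe. Two of them, $t<t'$, fail at the same wall, with integer vectors $k$ and $k'$. Let $n_i$ count the rounds in $[t,t')$ that serve $i$. Then $\sum(k_i'-k_i-an_i)\q_i$ is at distance less than $2\delta$ from that wall. Its coefficients outside $A$ must vanish, so $n_i\le2D$ for $i\notin A$.

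By Lemma~\ref{lem:erase}, $\|\sum n_i\q_i\|\le2B$. Hence $n_i\le(2B+2mD)/\sigma$ for $i\in A$ as well. So $t'-t=\sum n_i<G$, a contradiction.
\end{proof}

\subsection{Walking to the target}\label{sec:walk}

The rest of the strategy consists of \emph{stages}. A stage starting at $t_0$ occupies the rounds $t_0\le t<\Lambda t_0$, for an integer $\Lambda$ that is chosen last. It has an \emph{instruction} $x\in\Z^{\mathcal I}$ and a \emph{cost} $\|x\|_\infty+b$. Let $k_i$ be the sum of the ratings given to $i$ so far in the stage. When $i$ is served, the user gives $r_+$ if $k_i<x_i$ and $r_-$ otherwise. Two facts follow directly.
\begin{itemize}
\item[(i)] $k_i$ stays within $b$ of the interval between $0$ and $x_i$.
\item[(ii)] Once $i$ has been served $|x_i|$ times, $|k_i-x_i|\le b$ for the rest of the stage.
\end{itemize}
By (i), if $\y$ is initially $(D,\delta)$-safe, it is $(D-D',\delta)$-safe throughout any stages of total cost $D'\le D$.

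\begin{definition}
A bounded set $Y\subset\R^d$ is \emph{winning} if there is $D$ such that the following holds for every $\delta>0$ and every sufficiently large $\Lambda$. Whenever $\y_{t_0}\in Y$ is $(D,\delta)$-safe, the user can have $j$ served within stages of total cost at most $D$.
\end{definition}

The order of the quantifiers matters. The budget $D$ does not depend on $\delta$. The threshold for $\Lambda$ may depend on $\delta$, but not on $t_0$ or $V_{t_0}$. A finite union of winning sets is winning. So is any set from which, in the same sense, the user can enter a winning set at bounded cost. We use two kinds of move.

\paragraph{Pushing.}
Let $\nu$ be either unit normal of a wall $L$, and let $\ell\ge2mb/\sigma$ be an integer. Run one stage with $x_i=\ell\,\mathrm{sign}(\nu^\top\q_i)$, where $\mathrm{sign}(0)=0$. From a safe point of a bounded set, $\y_t$ stays bounded and at distance at least $\delta$ from $L$. By Lemma~\ref{lem:wall}, if $\Lambda$ is large, at least $m\ell$ rounds serve items outside $L$. One such item is served $\ell$ times, and it has $|\nu^\top\q_i|\ge\sigma$. By (i) and (ii), the displacement $\Delta$ of $\y$ satisfies
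\begin{equation}\label{eq:push}
\nu^\top\Delta\ge\sigma\ell-mb\ge\sigma\ell/2,\qquad \|\Delta\|\le m(\ell+b)\le2m\ell .
\end{equation}

\paragraph{Gliding.}
Let $X$ be a compact convex subset of a chamber with facet $F$, and put $b'=m(b+1)$. For all large $R$, the user can move from any point of $RX$ to within $b'$ of any other, at a cost bounded in terms of $X$ and $R$.

To see this, take $\eta$ and $\Gamma$ from Lemma~\ref{lem:facet}, and divide the corresponding segment of $X$ into boundedly many pieces of length at most $\eta\sigma/(2m)$. Let $[\vv,\vv']$ be one piece, and suppose $\|\y-R\vv\|\le b'$. Expand $R\vv'-\y=\sum_{i\in F}\xi_i\q_i$ in the vertices of $F$, so that $|\xi_i|\le\eta R/(2m)+b'/\sigma$. Run a stage in which $x_i$ is the nearest integer to $\xi_i$ on $F$ and zero elsewhere. By (i), $\|\y_t-R\vv\|\le\eta R/2+O(1)\le\eta R$ throughout. If $\Lambda\ge\Gamma^{\|x\|_\infty}$, Lemma~\ref{lem:facet} shows that each vertex of $F$ is served at least $\|x\|_\infty$ times. By (ii), the stage ends within $b'$ of $R\vv'$, and we continue with the next piece.

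\begin{lemma}\label{lem:win}
The ball $\{\y:\|\y\|\le B\}$ is winning.
\end{lemma}

\begin{proof}
Call a chamber \emph{good} if, for each of its compact subsets $X$, the set $RX$ is winning for all large $R$. Some chamber has a facet with $\q_j$ as a vertex. That chamber is good, because the instruction $x=0$ keeps $\y$ within $mb\le\eta R$ of its starting point and Lemma~\ref{lem:facet} applies.

Next let $\calC'$ be good, and let $\calC$ be adjacent to it across a wall $L$. Let $\nu$ be the unit normal of $L$ pointing toward $\calC'$. Choose a point $\vec o$ of their common boundary and $\zeta>0$ such that the closed ball of radius $\zeta$ about $\vec o$ meets no other wall. Put $\epsilon=\zeta/(4m)$ and $\vv^*=\vec o-(\sigma\epsilon/4)\nu\in\calC$.

Given a compact $X\subset\calC$, glide in $R\conv(X\cup\{\vv^*\})$ to within $b'$ of $R\vv^*$. Then push along $\nu$ with $\ell=\lceil\epsilon R\rceil$. By~\eqref{eq:push}, for large $R$ the result lies in $RX'$, where
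\[X'=\{\vv:\ \|\vv-\vec o\|\le\zeta,\ \ \nu^\top\vv\ge\sigma\epsilon/8\}.\]
This is a compact subset of $\calC'$, so $\calC$ is good. The chambers of a hyperplane arrangement are connected under adjacency. Hence all chambers are good.

Finally, start from $\|\y\|\le B$. List the walls as $L_1,\dots,L_J$, let $E=\lceil16m/\sigma\rceil$, and let $R$ be a large integer. For $k=1,\dots,J$, push with $\ell_k=RE^{J-k}$ along a normal $\nu$ of $L_k$ for which currently $\nu^\top\y\ge0$. After push $k$, the distance from $L_k$ is at least $\sigma\ell_k/2$. The later pushes move $\y$ by at most $4m\ell_k/E\le\sigma\ell_k/4$ in total. So the user ends in $RX$, where
\[X=\{\vv:\ \|\vv\|\le mE^J,\ \ \dist(\vv,L_k)\ge\sigma/4\text{ for all }k\}.\]
This set does not depend on $R$ and is a finite union of compact subsets of chambers. So $RX$ is winning for large $R$, and the lemma follows.
\end{proof}

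\begin{theorem}[Result~\ref{res:binary}, upper bound]\label{thm:main}
Item $j$ is reachable in $O(H+1)$ rounds using only $r_-$ and $r_+$.
\end{theorem}

\begin{proof}
Take $D$ from Lemma~\ref{lem:win}. Then take $\delta$ and $W$ from Lemma~\ref{lem:safe}, and finally take $\Lambda$ large enough for this $\delta$. None of these depends on the history. The user gives thumbs down until the safe time of Lemma~\ref{lem:safe}, at which $\|\y\|\le B$. Then $j$ is served within stages of total cost at most $D$. Each stage costs at least $1$, so this happens by time $(B(H+1)+W)\Lambda^{D}$.
\end{proof}

\begin{proposition}[Result~\ref{res:binary}, converses]\label{prop:converse}
For every item $j$, there are arbitrarily long histories from which reaching $j$ takes $\Omega(H)$ rounds. An item that is shown at some $\p\ne0$ is available.
\end{proposition}

\begin{proof}
Let $\vv=-\q_j$. Near $\vv$, item $j$ has a negative score while $N$ items have positive scores, so $j$ is not shown. Take a history in which each item $i$ is rated $n$ times, with sum within $2b$ of $n\q_i^\top\vv$. This is possible because $r_-\le\q_i^\top\vv\le r_+$. Here $H=mn$. After $T$ further rounds,
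\[\|\p-\vv\|=\|V^{-1}(\y-V\vv)\|\le\frac{\lambda\|\bar\p-\vv\|+2mb+(b+1)T}{n\sigma^2}.\]
So leaving the neighborhood of $\vv$ requires $T=\Omega(n)$.

Now suppose $j$ is shown at $\p\ne0$. At most $N-1$ items score strictly higher. The items with the same score as $j$ lie on an affine hyperplane, so there are at most $d$ of them by (G2), and they are linearly independent by (G1). A small change in $\p$ therefore puts $j$ strictly ahead of the others in this group.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:blind}]
A \emph{script} consists of a set $S$ of at most $N-1$ item labels, integers $B\ge1$, $o\ge0$, and $\Lambda\ge2$, and a finite list of finitely supported instructions. To run it from time $t$, always rate the highest-ranked item outside $S$, give thumbs down until time $B(t+1)+o$, and then run the listed stages. There are countably many scripts. Fix a distribution that gives each of them positive probability, and run independent samples one after another.

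Fix a model and an available item. Treat everything before the start of a script as the history. By the proof of Theorem~\ref{thm:main}, some script in a fixed finite set serves the item: $S$, $B$, and $\Lambda$ are fixed, $o\le W$, and the instructions have total cost at most $D$. Each sampled script thus succeeds with conditional probability bounded away from zero. Almost surely, infinitely many succeed.
\end{proof}

\subsection{Permanent filter bubbles}

In parts (a) and (c), a \emph{run} is a maximal sequence of consecutive rounds serving the same item $i$. If a run starts at $(V,\p)$, then by~\eqref{eq:step} every user factor it produces has the form $\p+\xi V^{-1}\q_i$ with $\xi\in\R$. In the plane, if item $l$ has been rated $n_l$ times,
\begin{equation}\label{eq:adj}
\det(V)\,\q_k^\top V^{-1}\q_i=\lambda\,\q_k^\top\q_i+\sum_l n_l\det(\q_l,\q_k)\det(\q_l,\q_i).
\end{equation}
We now write $s_i$ for the score of item $i$. Let $a_1,a_2\in(0,1)$ be any numbers with $a_1+a_2>1$.

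\begin{proof}[Proof of Result~\ref{res:bubbles}(a)]
Let $\q_1,\q_2,\q_3$ have pairwise negative inner products, and let $\q_4=a_1\q_1+a_2\q_2$ have bias $-\beta$. These catalogs form an open set. Any two of the first three factors are independent, and $c_1\q_1+c_2\q_2+c_3\q_3=0$ for some positive $c_i$. So the catalog surrounds the origin and $\max\{s_1,s_2,s_3\}\ge0$. Item~4 is available, because it is on top when $s_1=s_2>\beta/(a_1+a_2-1)$. For small $\beta$, histories like those in Proposition~\ref{prop:converse} place a user in its region.

Take instead a history in which items 1, 2, and 3 are each rated $n$ times with sum zero. Then $\p=0$. We follow the system restricted to these three items and show that $s_4<\max\{s_1,s_2,s_3\}$ at all times. The full system then behaves identically.

A served item has score $s\ge0$. After it is rated, its score is $(s+rw)/(1+w)\ge-bw\ge-\epsilon$, where $\epsilon=O(1/n)$. For distinct $i,k,l\in\{1,2,3\}$, the positive relation shows that $\det(\q_l,\q_k)$ and $\det(\q_l,\q_i)$ have opposite signs. So $\q_k^\top V^{-1}\q_i<0$ by~\eqref{eq:adj}.

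We claim that all three scores are at least $-\epsilon$ at the start of every run. This holds initially. Suppose it holds at the start of a run of item $i$. While $\xi>0$, the score $s_i$ has risen and the other two have fallen, so the run continues. When $\xi\le0$, the other two have not fallen, and $s_i\ge-\epsilon$ by the previous paragraph. The claim follows.

By the positive relation, if all three scores are at least $-\epsilon$, then all are at most $C\epsilon$, where $C=\sum c_i/\min c_i$. This applies at the start of a run and whenever $\xi\le0$. When $\xi>0$, the two other scores are below their starting values. So at all times at most one of the three scores exceeds $C\epsilon$. Therefore
\[s_4=a_1s_1+a_2s_2-\beta\le\max\{s_1,s_2,s_3\}+C\epsilon-\beta ,\]
and it suffices to take $n$ so large that $C\epsilon<\beta$.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:bubbles}(b)]
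Up to a common scale, take $\q_{1},\q_2=(1,\pm1)$, $\q_{3},\q_4=(-0.1,\pm0.5)$, and $\q_5=(1.2,0)$. Let $Z$ be the closed cone spanned by $\q_1$ and $\q_2$. In the upper half-plane, the top item is 5 for angles from $0^\circ$ to about $11.3^\circ$, then 1 up to about $114.4^\circ$, and then 3 up to $180^\circ$. So item 5 is available, but only inside $Z$.

An update with item $i$ keeps $\p$ strictly on the same side of the line $\R\q_i$. If $\p\notin Z$ and item 1 is on top, the new angle therefore lies in $(45^\circ,225^\circ)$. If item 3 is on top, the new angle lies in $(\psi,\psi+180^\circ)$, where $\psi\approx101.3^\circ$ is the angle of $\q_3$. Both open half-planes miss $Z$. Items 2 and 4 are symmetric. A user who starts outside $Z$ thus stays outside $Z$. The angle comparisons used here persist under small perturbations of the five factors.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:bubbles}(c)]
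Let $\q_1,\q_2$ be independent with $\q_1^\top\q_2<0$, and let $\q_3=a_1\q_1+a_2\q_2$. Item 3 is on top when $s_1=s_2>0$. If $s_2\le s_1$ and $s_2<0$, then $s_3-s_1\le(a_1+a_2-1)s_2<0$, and the symmetric statement also holds. It thus suffices to show that $\min\{s_1,s_2\}<0$ at all times in the system restricted to items 1 and 2.

Take a history of $n$ thumbs down on each of these items. For large $n$ we have $s_1+s_2<0$ initially. By~\eqref{eq:adj}, at all later times $\q_1^\top V^{-1}\q_2<0$ and $(\q_1+\q_2)^\top V^{-1}\q_i>0$ for $i=1,2$.

Suppose a run starts with $s_1+s_2<0$, so that the other item has a negative score. While $\xi>0$, that score stays negative and the run continues. When $\xi\le0$, we still have $s_1+s_2<0$. The claim follows by induction on runs.
\end{proof}

\end{document}
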